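# Nonparametric Survival Functions in Nearly Linear Time under Separated Inspections, via a Randomly Shifted Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract** We modify the hierarchical constrained Newton method of Wang and Taylor for the nonparametric maximum likelihood estimate (NPMLE) from $n$ interval-censored observations, and establish a global rate of convergence. The block boundaries are redrawn at random in each iteration, and all layers are updated together. Let $\delta$ be the smallest fitted probability of an observation that is neither exact nor left- or right-censored, with $\delta=1$ if there is none. Each iteration takes $O(n\log^2 n)$ arithmetic operations and reduces the expected log-likelihood gap by a fraction of order at least $\delta^2/\log^3 n$. High accuracy is thus reached in polylogarithmically many iterations and nearly linear time for every doubly censored data set. The same holds with high probability for any noninformative inspection schedules whose consecutive visits enclose a probability bounded away from zero, however many subjects are observed exactly. We also show that the dependence on $\delta$ is sharp for our algorithm, and that the original method with a fixed hierarchy can need order $\sqrt n/\log n$ iterations when $\delta=1$.

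**Keywords:** Nonparametric maximum likelihood; interval censoring; double censoring; constrained Newton method; multilevel method; rate of convergence

## 1 Introduction

In many clinical and epidemiological studies, some event times are recorded exactly while others are only located between two visits. The standard assumption-free summary of such data is the NPMLE of the survival function (Turnbull, 1976). Apart from special cases such as right-censored or current status data, it must be found iteratively. Since every exact observation is a support point, the number of positive masses can be comparable to the sample size $n$.

The available methods include the EM algorithm (Turnbull, 1976), the iterative convex minorant algorithm (Jongbloed, 1998), their hybrid (Wellner and Zhan, 1997), support reduction (Groeneboom et al., 2008) and the constrained Newton method (Wang, 2008). Some algorithms can be run in linear time per iteration (Yu, 2010; Anderson-Bergman, 2017). Much less is known about how many iterations they need. For the EM algorithm, the standard bound on the log-likelihood gap after $s$ steps is $O(n\log n/s)$ (Zhao, 2022; Chu and Li, 2026). It guarantees a gap of one only after order $n\log n$ steps.

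Wang and Taylor (2013) wrote the distribution as a mixture of mixtures and reallocated mass within the blocks of a hierarchy. Their hierarchical constrained Newton method (HCNM) needed few iterations at every sample size and proportion of exact observations they tried. They proved that it converges, but left their complexity conclusion conditional on the number of iterations staying small. The question is whether hierarchical reallocation can converge at a rate that is essentially free of $n$.

We show that with a fixed hierarchy it need not, even for current status data, and we give a modified method that does whenever the inspections are separated. There are two main changes. The block boundaries are placed by a randomly shifted grid. The mass sent to a block is also spread over its subblocks optimally, rather than in proportion to their current masses. Theorem 1 gives a linear rate that holds from the first iteration, for every data set, and depends only on $\log n$ and on the quantity $\delta$ described in the abstract. It needs no assumption on the support of the NPMLE, its smallest mass or strict complementarity. Theorem 2 bounds $\delta$ for arbitrary separated schedules.

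Several ingredients have precedents. Pilla and Lindsay (2001) used hierarchies, and pairings that vary between steps, to speed up the EM algorithm. Randomly shifted grids are familiar in geometric algorithms (Arora, 1998). Splitting a likelihood term by concavity follows De Pierro (1995), and deducing a rate from a stable multilevel decomposition is the pattern of subspace correction theory (Tai and Xu, 2002).

The problem is also dual to a convex network flow problem. General flow algorithms, which involve no separation condition, run in almost linear time (Chen et al., 2022), and nearly linear time has recently been announced for linear costs (arXiv:2612.21496). They rest on elaborate graph constructions and give no rate for mass reallocation methods. As far as we know, they also do not combine nearly linear work with polylogarithmic parallel time. Our algorithm does so in the cases above, using only sorting, merging and cumulative sums.

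Section 2 sets up the problem and proves an error bound for the NPMLE. Section 3 describes the algorithm, and Section 4 establishes its rate. Separated inspections are treated in Section 5, and two lower bounds in Section 6. Section 7 discusses what remains open.

## 2 Estimation of a nonparametric survival function

### 2.1 The likelihood

Let $O_1,\dots,O_n\subset[0,\infty)$ be the observed intervals, an exact observation being a single point. Let $I_1,\dots,I_m$ be their maximal intersections from left to right, and put $\mathcal J=\{1,\dots,m\}$. We have $m\le n$, and we assume $m\ge2$.

We call $0,1,\dots,m$ *cuts* and write $(a,b]=\{a+1,\dots,b\}$. Observation $i$ has the index set
$$A_i=\{j:I_j\subseteq O_i\}=(u_i,v_i].$$
Every cut $0<a<m$ is an endpoint of some $A_i$, since otherwise $I_a$ and $I_{a+1}$ would lie in exactly the same observations.

For a vector $\boldsymbol\eta$ and $B\subseteq\mathcal J$, write $\eta(B)=\sum_{j\in B}\eta_j$. For a probability vector $\mathbf p$, let
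$$F_a=p((0,a]),\qquad f_i=p(A_i),\qquad \ell(\mathbf p)=\sum_{i=1}^n\log f_i,\qquad g_j=\sum_{i:\,j\in A_i}\frac1{f_i}.$$
A hat indicates evaluation at the NPMLE $\hat{\mathbf p}$. It maximizes the likelihood over all distributions and is characterized by
$$\hat g_j\le n\ \text{ for all } j,\qquad \hat g_j=n\ \text{ if }\hat p_j>0. \tag{1}$$
In particular $\hat f_i\ge1/n$. The *gap* of $\mathbf p$ is $\Gamma(\mathbf p)=\ell(\hat{\mathbf p})-\ell(\mathbf p)$.

Observation $i$ is *atomic* if $|A_i|=1$, *one-sided* if $u_i=0$ or $v_i=m$, and *interior* if it is neither. Exact observations are atomic, and left- and right-censored ones are one-sided. Define
$$\delta=\min\{\hat f_i: i\text{ is interior}\}, \tag{2}$$
with $\delta=1$ if there is no interior observation. This is at least as large as the quantity in the abstract. Doubly censored data, which consist of exact, left-censored and right-censored observations, always have $\delta=1$.

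We use two facts about the EM step $p_j'=p_jg_j/n$:
$$\ell(\mathbf p')-\ell(\mathbf p)\ge n\sum_jp_j'\log\frac{p_j'}{p_j}\ge0,\qquad p'(A_i)\ge\frac1n. \tag{3}$$
The first follows from Jensen's inequality, and the second from $g_j\ge1/f_i$ for $j\in A_i$.

### 2.2 An error bound

The gap controls the error in the distribution function, with a constant that does not depend on the data.

**Lemma 1** *For every data set and every probability vector $\mathbf p$,*
$$\sum_{i=1}^n\big\{(\hat F_{u_i}-F_{u_i})^2+(\hat F_{v_i}-F_{v_i})^2\big\}\le\Gamma(\mathbf p).$$

*Proof* Assume $\Gamma(\mathbf p)<\infty$. Form a directed graph on the cuts. Observation $i$ gives an arc $u_i\to v_i$ carrying the amount $1/(n\hat f_i)$. Each $j\in\mathcal J$ gives an extra arc $j-1\to j$ carrying $1-\hat g_j/n\ge0$. The arcs passing over any $j$ carry a total of one, so these amounts form a unit flow from $0$ to $m$.

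Walk from $0$ to $m$, choosing each outgoing arc with probability proportional to its flow. By induction on the cuts, each arc is used with probability equal to its flow. The arcs of the walk partition $\mathcal J$ into cells $C$. By (1), a cell given by an extra arc has $\hat p(C)=0$. Hence the divergence $D=\sum_C\hat p(C)\log\{\hat p(C)/p(C)\}$ satisfies
$$\mathbb E D=\frac1n\sum_i\log\frac{\hat f_i}{f_i}=\frac{\Gamma(\mathbf p)}n.$$

Pinsker's inequality gives $(\hat F_a-F_a)^2\le D/2$ at every cut $a$ on the walk. The values $\hat f_i$ along the walk sum to one, so
$$\sum_{i\text{ on the walk}}\hat f_i\big\{(\hat F_{u_i}-F_{u_i})^2+(\hat F_{v_i}-F_{v_i})^2\big\}\le D.$$
Taking expectations proves the lemma. ∎

The walk is the classical path decomposition of a flow. It can be read as a random inspection schedule under which $\hat{\mathbf p}$ reproduces the data exactly, in the spirit of Gill et al. (1997).

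## 3 The shifted hierarchical constrained Newton method

Throughout this section, $\mathbf p$ satisfies $f_i\ge1/n$ for all $i$. Put
$$H=\lceil3\log_2n\rceil,\qquad K=2H+2.$$

### 3.1 A random hierarchy

Let $c_i=f_i^{-2}$ if observation $i$ is one-sided, and $c_i=1$ otherwise. Give each cut $0<a<m$ the weight
$$w_a=\sum_{i:\,a\in\{u_i,v_i\}}c_i.$$
Then $w_a\ge1$ and $\sum_aw_a\le n^3\le2^H$. Represent the cut $a$ by the segment
$$S_a=[\,w_1+\dots+w_{a-1},\ w_1+\dots+w_a).$$
Draw $U$ uniformly from $[0,2^H)$, and define
$$N_l=\{0,m\}\cup\{a:S_a\text{ meets }U+2^l\mathbb Z\}\quad(0\le l\le H),\qquad N_{H+1}=\{0,m\}.$$

The *blocks* of layer $l$ are the sets $(a,b]$ with $a,b$ consecutive in $N_l$. Layer $0$ consists of the singletons, and layer $H+1$ of $\mathcal J$. A set that appears in several layers counts as one block.

Every block of layer $l+1$ is the union of one or two blocks of layer $l$. For $l=H$ this follows from $\sum_aw_a\le2^H$. For $l<H$, the segments of any two cuts in $N_l\setminus N_{l+1}$ have a point of $U+2^{l+1}\mathbb Z$ between them, so a cut of $N_{l+1}$ separates them.

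Let $\mathcal C_i$ be the family of maximal blocks contained in $A_i$. It partitions $A_i$.

**Lemma 2** *We have $|\mathcal C_i|\le K$. Let $G_0,\dots,G_m$ be numbers not depending on $U$, with $G_0=G_m=0$, and let $\xi_j=G_j-G_{j-1}$. Then*
$$\mathbb E\sum_{i=1}^nc_i\sum_{B\in\mathcal C_i}\xi(B)^2\le8K\sum_{a=1}^{m-1}w_aG_a^2.$$

*Proof* Let $a^{\uparrow l}$ be the smallest element of $N_l$ that is at least $a$, and $a^{\downarrow l}$ the largest that is at most $a$. The case $A_i=\mathcal J$ is trivial. Otherwise take $B\in\mathcal C_i$, and let $l\le H$ be the highest layer in which $B$ is a block. Its parent in layer $l+1$ extends beyond $A_i$ on the left or on the right. Accordingly,
$$B=(u_i^{\uparrow l},u_i^{\uparrow(l+1)}]\qquad\text{or}\qquad B=(v_i^{\downarrow(l+1)},v_i^{\downarrow l}].$$
Thus $|\mathcal C_i|\le K$. As $G$ vanishes on $N_{H+1}$, we also obtain
$$\sum_{B\in\mathcal C_i}\xi(B)^2\le4\sum_{l=0}^H\Big(G^2_{u_i^{\uparrow l}}+G^2_{v_i^{\downarrow l}}\Big). \tag{4}$$
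An endpoint $u_i=0$ or $v_i=m$ contributes nothing to (4).

Fix $l$ and a cut $0<b<m$. The cuts $a<b$ with $a^{\uparrow l}=b$ have consecutive segments that miss the grid, so their total weight is at most $2^l$. They exist only if $b\in N_l$, which has probability at most $w_b2^{-l}$. Counting $b$ itself, the expected weight sent to $b$ is at most $2w_b$. Therefore
$$\mathbb E\sum_aw_aG^2_{a^{\uparrow l}}\le2\sum_bw_bG_b^2,$$
and the same holds for $a^{\downarrow l}$. Multiplying (4) by $c_i$ and summing gives the constant $16(H+1)=8K$. ∎

### 3.2 A blockwise approximation

We replace the Newton approximation of each likelihood term by a sum over the blocks in $\mathcal C_i$. Let
$$\theta(x)=\begin{cases}x-Kx^2,&x\le1/(2K),\\ 1/(4K),&x>1/(2K).\end{cases}$$
This function is concave and nondecreasing, and $\theta(x)\ge x-Kx^2$ everywhere. The update $\boldsymbol\eta$ solves
$$\max_{\boldsymbol\eta}\ Q(\boldsymbol\eta)=\sum_{i=1}^n\sum_{B\in\mathcal C_i}\theta\Big(\frac{\eta(B)}{f_i}\Big),\qquad\text{s.t.}\quad\eta(\mathcal J)=0,\quad\boldsymbol\eta\ge-\mathbf p/2. \tag{5}$$
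The next lemma makes a line search unnecessary.

**Lemma 3** *Every feasible $\boldsymbol\eta$ satisfies $\ell(\mathbf p+\boldsymbol\eta)-\ell(\mathbf p)\ge Q(\boldsymbol\eta)$.*

*Proof* Fix $i$. Put $x_B=\min\{\eta(B)/f_i,1/(2K)\}$ and $x=\sum_{B\in\mathcal C_i}x_B$, so that $-1/2\le x\le\eta(A_i)/f_i$. Since $|\mathcal C_i|\le K$, the $i$th term of $Q$ equals
$$x-K\sum_Bx_B^2\le x-x^2\le\log(1+x)\le\log\{1+\eta(A_i)/f_i\}.\qquad∎$$

### 3.3 Hierarchical allocation

Problem (5) is a tree-structured allocation problem, a classical type (Ibaraki and Katoh, 1988). It can be solved exactly by one pass up the hierarchy and one pass down.

Let $q_B(x)=\sum_{i:\,B\in\mathcal C_i}\theta(x/f_i)$. For $x\ge-p(B)/2$, let $V_B(x)$ be the largest value of $\sum_{B'\subseteq B}q_{B'}(\eta(B'))$, summed over blocks $B'$, subject to $\eta(B)=x$ and the lower bounds in (5). Then $V_B=q_B$ for a singleton. For a block with subblocks $B'$ and $B''$,
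$$V_B(x)=q_B(x)+\max_{x'+x''=x}\{V_{B'}(x')+V_{B''}(x'')\}. \tag{6}$$

Each $V_B$ is concave and piecewise quadratic. We store its *marginal curve*, the set of pairs $(x,\mu)$ with $\mu$ a supergradient of $V_B$ at $x$. This is a monotone polygonal line. The maximization in (6) adds the $x$-coordinates of two curves at equal $\mu$, and adding $q_B$ adds $q_B'(x)$ to the $\mu$-coordinate. Each operation merges two sorted lists of vertices, and its result has no more vertices than the two lists together.

After all curves have been built, set $x=0$ at the top. At each block, split $x$ into $x'+x''$ so that the two subblocks have a common marginal value. The amounts that reach the singletons solve (5).

**Algorithm 1 (shifted HCNM)** Choose $\mathbf p_0$ with $\ell(\mathbf p_0)>-\infty$. For $s=0,1,\dots$, carry out the following steps.

- Step 1: apply one EM step to $\mathbf p_s$, and call the result $\mathbf p$.
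- Step 2: compute the weights $w_a$ at $\mathbf p$, draw a new $U$ and build the hierarchy.
- Step 3: solve problem (5), and set $\mathbf p_{s+1}=\mathbf p+\boldsymbol\eta$.

Step 1 serves only to ensure $f_i\ge1/n$. The algorithm does not need to know $\delta$.

**Lemma 4** *One iteration takes $O(n\log^2n)$ arithmetic operations and comparisons, which can be arranged in $O(\log^2n)$ parallel steps.*

*Proof* The $f_i$, $g_j$ and $w_a$ are found by sorting and cumulative sums. Building the hierarchy and the families $\mathcal C_i$ takes $O(nK)$ operations. There are at most $nK$ pairs $(i,B)$ with $B\in\mathcal C_i$. Sorting them by $B$ and $f_i$, and taking cumulative sums, gives all the functions $q_B'$.

The marginal curves of one layer have $O(nK)$ vertices in total. They are merged with linear work in $O(\log n)$ parallel steps, and there are $O(\log n)$ layers. The downward pass needs a bounded number of binary searches per block. ∎

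## 4 Convergence analysis: a stable decomposition

To bound the value of (5) from below, we use a clipped version of the direction $\hat{\mathbf p}-\mathbf p$. The clipping is what makes the rate hold far from the NPMLE. Continue to assume $f_i\ge1/n$, and put
$$L=2\log n>1,\qquad z_i=\frac{\hat f_i}{f_i}-1,\qquad\zeta_i=\min(z_i,L),\qquad Z=\sum_i\zeta_i.$$

**Lemma 5** *We have $\sum_i\zeta_i^2\le4L\{Z-\Gamma(\mathbf p)\}$. In particular $Z\ge\Gamma(\mathbf p)$.*

*Proof* Note that $Z-\Gamma(\mathbf p)=\sum_i\{\zeta_i-\log(1+z_i)\}$. If $z_i\le L$, the $i$th term is
$$\int_0^{z_i}\frac{x}{1+x}\,dx\ge\frac{z_i^2}{2(1+L)}\ge\frac{\zeta_i^2}{4L}.$$
If $z_i>L$, then $1+z_i\le n$ shows that the term is at least $L/2=\zeta_i^2/(2L)$. ∎

**Lemma 6** *Let $G_a$ be the point of $[-L(1-F_a),\,LF_a]$ nearest to $\hat F_a-F_a$, and let $\xi_j=G_j-G_{j-1}$. Then $G_0=G_m=0$, and*

(a) *$\boldsymbol\xi\ge-\mathbf p$, and $\xi(A_i)/f_i\ge\zeta_i$ for every $i$;*

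(b) *$\sum_aw_aG_a^2\le4LZ$.*

*Proof* The clipping interval contains zero. Hence $G_a$ lies between $0$ and $\hat F_a-F_a$, and $G_0=G_m=0$.

The number $G_a-LF_a$ is the projection of $\hat F_a-F_a-LF_a$ onto the fixed interval $[-L,0]$. This projection is nondecreasing and 1-Lipschitz. Therefore, for every $A=(a,b]$, the increment $\xi(A)$ lies between $Lp(A)$ and $\hat p(A)-p(A)$. Taking $A=\{j\}$ and $A=A_i$ proves (a).

If $u_i=0$, then $f_i=F_{v_i}$ and $\hat F_{v_i}-F_{v_i}=z_if_i$, so $|G_{v_i}|\le|\zeta_i|f_i$. Similarly $|G_{u_i}|\le|\zeta_i|f_i$ if $v_i=m$. The one-sided observations thus contribute at most $\sum_i\zeta_i^2$ to $\sum_aw_aG_a^2$. The others contribute at most $\Gamma(\mathbf p)$, by Lemma 1. Lemma 5 now gives (b). ∎

**Theorem 1** *For any data set and any $\mathbf p_0$ with finite log-likelihood, Algorithm 1 never decreases the likelihood, and for $s\ge1$,*
$$\mathbb E\,\Gamma(\mathbf p_s)\le\Big(1-\frac{\delta^2}{1200K^2\log n}\Big)^s\min\{\Gamma(\mathbf p_0),\,n\log n\}.$$
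*Consequently, for $\varepsilon,\beta\in(0,1)$, a gap of at most $\varepsilon$ is reached with probability at least $1-\beta$ within*
$$O\Big(\delta^{-2}\log^3n\,\log\frac n{\varepsilon\beta}\Big)\ \text{iterations and}\ \ O\Big(\delta^{-2}n\log^5n\,\log\frac n{\varepsilon\beta}\Big)\ \text{operations}.$$
*For every doubly censored data set, these bounds hold with $\delta=1$.*

*Proof* Monotonicity follows from (3), Lemma 3 and $Q(\mathbf 0)=0$.

Condition on the vector $\mathbf p$ produced by Step 1, and take $\boldsymbol\xi$ from Lemma 6. It does not depend on the new $U$, and $t\boldsymbol\xi$ is feasible for (5) when $0\le t\le1/2$. Fix $i$ and put $x_B=\xi(B)/f_i$ for $B\in\mathcal C_i$. By Lemma 6(a), $\sum_Bx_B\ge\zeta_i$, and the negative $x_B$ sum to at least $-1$. We bound $Q_i=\sum_B\theta(tx_B)$ in three cases.

*Case 1: $i$ is atomic.* There is only one block, so
$$Q_i\ge\theta(t\zeta_i)\ge t\zeta_i-Kt^2\zeta_i^2.$$

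*Case 2: $z_i\ge1$.* Then $\zeta_i\ge1$. Decrease the positive $x_B$ until $\sum_Bx_B=\zeta_i$. This cannot increase $Q_i$, and afterwards $\sum_B|x_B|\le\zeta_i+2\le3\zeta_i$. Hence
$$Q_i\ge t\zeta_i-9Kt^2\zeta_i^2.$$

*Case 3: all other $i$.* Either $i$ is one-sided, or it is interior with $f_i>\hat f_i/2\ge\delta/2$. In both situations $f_i^{-2}\le4\delta^{-2}c_i$, so
$$Q_i\ge t\zeta_i-4Kt^2\delta^{-2}c_i\sum_{B\in\mathcal C_i}\xi(B)^2.$$

Sum over $i$ and apply Lemmas 2, 5 and 6(b). This gives
$$\mathbb E\,Q(t\boldsymbol\xi)\ge tZ-36KLt^2Z-128K^2L\delta^{-2}t^2Z\ge tZ\,(1-150K^2L\delta^{-2}t).$$
Take $t=\delta^2/(300K^2L)$. By Lemma 3, the expected gain in Step 3 is at least
$$\frac{tZ}2\ge\frac{\delta^2\,\Gamma(\mathbf p)}{1200K^2\log n}.$$
By (3), Step 1 never increases the gap and leaves it at most $n\log n$. This proves the first bound. The remaining claims follow from Markov's inequality and Lemma 4. ∎

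The same orders apply to the usual stopping rule $\max_j(g_j-n)\le\varepsilon$. Indeed, (1) implies $\sum_if_i/\hat f_i\le n$, so
$$\Gamma(\mathbf p)\ge\sum_i\Big\{\frac{f_i}{\hat f_i}-1-\log\frac{f_i}{\hat f_i}\Big\}, \tag{7}$$
with equality if all $\hat p_j>0$. When $\Gamma<1/2$, it follows that $f_i\ge(1-\sqrt{2\Gamma})\hat f_i$, and hence that $g_j\le n/(1-\sqrt{2\Gamma})$. A gap of $\varepsilon^2/(8n^2)$ therefore suffices.

## 5 Separated inspection times

We now bound $\delta$ for sampled data. Let the event times be independent with an arbitrary common distribution $F^*$. A set of $N$ subjects, $0\le N\le n$, is observed exactly. Every other subject has finitely many visits, which divide the time axis into cells, and the cell containing the event time is observed. The exact subjects and the visits are either fixed or independent of all the event times.

We call the design *$\delta_0$-separated* if every cell between two consecutive visits of a subject has $F^*$-probability at least $\delta_0\in(0,1]$. Nothing is required of the first and last cells, and the schedules may differ arbitrarily between subjects. In this generality the NPMLE need not be close to $F^*$ at every visit. Nevertheless, it cannot give an observed cell between two visits a very small probability.

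**Theorem 2** *There is an absolute constant $c>0$ such that, for $n\ge3$ and every $\delta_0$-separated design,*
$$\delta\ge c\,\delta_0^9/\log^6n$$
*with probability at least $1-3/n$. On this event, the iteration bound of Theorem 1 is polynomial in $\log n$ and $1/\delta_0$, times $\log\{n/(\varepsilon\beta)\}$, uniformly in $F^*$, $N$ and the schedules.*

*Proof* Condition on the design. We may assume $\delta_0\ge1/n$, because $\delta\ge1/n$ always. Put
$$b=\frac{\delta_0}{16},\qquad\kappa=\frac{\log n}b,\qquad\gamma=\frac{b^2}{20\kappa^2}.$$
Each subject with visits has at most $1/b$ cells. We identify distributions with their distribution functions, and let $\hat F$ put the mass $\hat p_j$ at one point of $I_j$.

Let $R=F^*$ if $N\le\gamma^{-2}\log n$. Otherwise let $R$ be the empirical distribution of the exact observations. In that case the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives $\Pr(\sup|R-F^*|>\gamma)\le2e^{-2N\gamma^2}\le2/n^2$. Assume from now on that $\sup|R-F^*|\le\gamma$.

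*A perturbation of the NPMLE.* Suppose that an observed cell $O$ between two visits has $\hat F(O)\le\delta_0/4$. Then $\hat F-R$ falls by at least $8b$ across $O$. It therefore falls through $[M-b,M]$ or through $[-M,-M+b]$, for some multiple $M$ of $b$ with $2b\le M\le1$. We treat the first case. The second follows by reversing the time axis, since the argument does not depend on which endpoints the cells contain.

Let $\psi(x)=e^{\kappa(x-M)}$ on $[M-b,M]$, extended by $1/n$ to the left and by $1$ to the right. Both $\psi$ and $\log\psi$ are nondecreasing and $\kappa$-Lipschitz. Let $\Delta$ be the signed measure given by the increments of $\psi(\hat F-R)$, which has total mass zero. For every interval $C$, the number $\Delta(C)/\kappa$ lies between $0$ and $\hat F(C)-R(C)$. Hence $\hat F-\Delta/\kappa$ is a distribution, and optimality of $\hat F$ gives
$$\sum_{i=1}^n\frac{\Delta(O_i)}{\hat F(O_i)}\ge0. \tag{8}$$
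The term for $O$ is at most $-1/\{2\hat F(O)\}$. We bound the others from above.

*Exact observations.* If $R=F^*$, each term is at most $\kappa$. Otherwise each term is at most $\Delta(O_i)/R(O_i)$, so the terms sum to at most $N\Delta(E)$, where $E$ is the set of exact times. Since $\Delta$ is nonnegative off $E$, we have $\Delta(E)\le0$. In either case the exact observations contribute at most $\kappa\gamma^{-2}\log n$.

*Censored observations.* A cell $C$ with $\Delta(C)\ne0$ satisfies $\max\{\hat F(C),R(C)\}\ge b$. For a cell between two visits this follows from separation. For a first or last cell, $\hat F-R$ vanishes at one end and exceeds $M-b\ge b$ at the other. Thus
$$\frac{\Delta(O_i)}{\hat F(O_i)}\le h(O_i),\qquad h(C)=\frac{\Delta(C)}{\max\{\hat F(C),R(C),b\}}.$$

Let $\tilde F$ be $\hat F$ rounded down to a multiple of $\gamma$ at all visit times, keeping the values $0$ and $1$ at the two ends of the axis. Define $\tilde\Delta$ and $\tilde h$ with $(\tilde F,F^*)$ in place of $(\hat F,R)$. Let $a_i\in[1/n,1]$ be the largest value of $\psi(\tilde F-F^*)$ at the ends of the cells of subject $i$. On these cells, the replacement changes the numerator of $h$ by at most $8\kappa\gamma a_i$ and the denominator by at most $2\gamma$. So it changes $h$ by at most $10\kappa\gamma a_i/b$, and
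$$h(O_i)\le Y_i:=\tilde h(O_i)+\frac{ba_i}{2\kappa}.$$

Now fix a possible value of $(\tilde F,M)$, so that the $Y_i$ are independent. As before, $\max\{\tilde F(C),F^*(C)\}\ge b$ whenever $\tilde\Delta(C)\ne0$. Using $\sum_C\tilde\Delta(C)=0$, we find
$$\mathbb E\,\tilde h(O_i)=-\sum_{C:\,\tilde\Delta(C)>0}\tilde\Delta(C)\,\frac{\tilde F(C)-F^*(C)}{\tilde F(C)}\le-\sum_{C:\,\tilde\Delta(C)>0}\frac{\tilde\Delta(C)^2}{\kappa a_i}\le-\frac b\kappa\Big(a_i-\frac2n\Big).$$
The first inequality uses $\psi'\le\kappa\psi$. The second is the Cauchy–Schwarz inequality, since at most $1/b$ positive increments sum to at least $a_i-1/n$.

The variable $Y_i$ ranges over an interval of length at most $2a_i/b$. With $\lambda=b^3/\kappa$, Hoeffding's lemma gives
$$\log\mathbb E\,e^{\lambda Y_i}\le\lambda\,\mathbb EY_i+\frac{\lambda^2a_i^2}{2b^2}\le\frac{2\lambda b}{\kappa n}\le\frac1n.$$
As $\tilde F$ is monotone, the pair $(\tilde F,M)$ has at most $b^{-1}(n/b+1)^{1/\gamma}$ possible values. Markov's inequality and a union bound show that, with probability at least $1-1/n$, we have $\sum_iY_i=O(\lambda^{-1}\gamma^{-1}\log n)$ for all of them.

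Finally, each $Y_i\ge-1/b$, so omitting the term for $O$ raises the sum by at most $1/b$. Inequality (8) now yields
$$\frac1{2\hat F(O)}\le\kappa\gamma^{-2}\log n+\frac1b+O(\lambda^{-1}\gamma^{-1}\log n)=O(b^{-9}\log^6n).$$
Every interior observation is a cell between two visits, so this bounds $\delta$. Allowing for both directions of time, the failure probability is at most $2/n+2/n^2\le3/n$. ∎

## 6 Two lower bounds

The first example shows that the original HCNM with a fixed hierarchy does not satisfy the bound of Theorem 1. In each layer, that method keeps the mass of every block fixed and rescales its subblocks proportionally. Its top-layer direction $\boldsymbol\eta$ maximizes $\mathbf g^\top\boldsymbol\eta-\frac12\sum_i\{\eta(A_i)/f_i\}^2$ over such changes. A step $t\boldsymbol\eta$ with $0<t\le1$ is accepted if it gains at least $\alpha t\,\mathbf g^\top\boldsymbol\eta$, where $\alpha>0$ is fixed. The top layer is updated at most twice per iteration.

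**Example 1** At each time $a=1,\dots,m-1$, let $a$ subjects be left-censored and $m-a$ be right-censored. These are current status data with $n=m(m-1)$, $\hat F_a=a/m$ and $\delta=1$.

**Proposition 1** *Apply the HCNM to Example 1 with a fixed hierarchy. Suppose that a subblock of the top block has $h$ elements and ends at a cut $a_0\in[m/4,3m/4]$. From some starting points, at least $\alpha h/2304$ iterations are needed to divide the gap by 12.*

With the even grouping and logarithmic block size of Wang and Taylor (2013), $h$ is at least of order $\sqrt n/\log n$. Algorithm 1 achieves the same reduction in expectation within $O(\log^3n)$ iterations.

*Proof* Start from $\hat F$ with $F_{a_0}$ raised by a small $\epsilon>0$, so that $\Gamma(\mathbf p_0)\le6m\epsilon^2$. Pinsker's inequality at each inspection time gives $\Gamma\ge2m\sum_a(F_a-\hat F_a)^2$. For small $\epsilon$, all masses therefore stay in $[1/(2m),3/(2m)]$.

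Only top-layer updates change $F_{a_0}$. Optimality of their direction implies $\mathbf g^\top\boldsymbol\eta\ge\sum_i\{\eta(A_i)/f_i\}^2$. An accepted update that changes each $F_a$ by $E_a$ thus gains at least $\alpha m\sum_aE_a^2$.

On the given subblock, $E_a$ is an affine function of $F_a$. Its modulus is at least half its maximum on a quarter of the range of $F_a$ adjoining one end, and this quarter contains at least $h/12$ cuts. Hence the gain is at least $\alpha mhE_{a_0}^2/48$.

The gains sum to at most $6m\epsilon^2$. By the Cauchy–Schwarz inequality, the squared change in $F_{a_0}$ after $s$ iterations is at most $576s\epsilon^2/(\alpha h)$. Dividing the gap by 12 requires a change of at least $\epsilon/2$, which gives the bound. ∎

The second example has two interleaved schedules. It shows that the factor $\delta^{-2}$ in Theorem 1 cannot be improved.

**Example 2** Let $m=2k\ge4$, and observe each of the index sets
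$$\{1\},\ \{1,2\},\ \{2,3\},\ \dots,\ \{m-1,m\},\ \{m\}$$
exactly $r$ times. These sets form two partitions of $\mathcal J$, with $k$ and $k+1$ cells. Both are made uniform by $\hat F_{2a}=a/k$ and $\hat F_{2a-1}=a/(k+1)$. This sequence is strictly increasing, so it is the NPMLE, and $\delta=1/(k+1)$.

**Proposition 2** *In Example 2 there are starting points from which Algorithm 1 needs at least $k^2/256$ iterations to divide the gap by 128, whatever shifts are drawn.*

*Proof* Start from $F_a=\hat F_a+\epsilon(-1)^a\min(a,m-a)$, and write $\Gamma_0=\Gamma(\mathbf p_0)$. Choose $\epsilon>0$ so small that $\Gamma_0<1/(4K)$ and, by (7), all $f_i$ stay below $2/k$. Initially $|f_i-\hat f_i|\le2\epsilon$, so equality in (7) gives $\Gamma_0\le23r\epsilon^2k^3$ for small $\epsilon$. Therefore
$$\|\mathbf p_0-\hat{\mathbf p}\|^2\ge2\epsilon^2k^3\ge\frac{\Gamma_0}{16r}.$$
Lemma 1 gives $\|\mathbf p-\hat{\mathbf p}\|^2\le2\Gamma(\mathbf p)/r$ for every $\mathbf p$. Thus $\Gamma(\mathbf p_s)\le\Gamma_0/128$ requires $\|\mathbf p_s-\mathbf p_0\|^2\ge\Gamma_0/(64r)$.

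We claim that a change $\boldsymbol\eta$ made in Step 1 or Step 3 gains at least $rk^2\|\boldsymbol\eta\|^2/2$. For Step 1 this follows from (3), since $n\ge2rk$ and all masses are at most $2/k$.

For Step 3, the function $Q(t\boldsymbol\eta)$ is nondecreasing on $[0,1]$. Let $t_0$ be the largest $t\le1$ at which no argument of $\theta$ exceeds $1/(2K)$. The function is quadratic on $[0,t_0]$, with nonnegative slope at $t_0$, so
$$Q(\boldsymbol\eta)\ge K\sum_i\sum_{B\in\mathcal C_i}\{t_0\eta(B)/f_i\}^2.$$
If $t_0<1$, this is at least $1/(4K)>\Gamma_0$, which is impossible. Hence $t_0=1$. The overlapping sets $\{j-1,j\}$ and $\{j,j+1\}$ cannot both be blocks, so every singleton belongs to at least $r$ of the families $\mathcal C_i$. The claim follows from Lemma 3.

The gains sum to at most $\Gamma_0$, so $\|\mathbf p_s-\mathbf p_0\|^2\le4s\Gamma_0/(rk^2)$. Comparing the two bounds gives $s\ge k^2/256$. ∎

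## 7 Concluding remarks

We have shown that hierarchical reallocation of mass can converge linearly at a rate that depends on the sample size only through logarithms and $\delta$. The number of support intervals does not enter the rate, and neither does the proportion of exact observations. Example 1 explains why the boundaries should move. Mass can cross a fixed high-level boundary only through a coarse update, which is poorly suited to a local error there. With a random shift, no cut is often in that position unless its weight justifies it.

The results count operations in exact arithmetic, and we report no numerical experiments. The constants in Theorem 1 and the exponents in Theorem 2 have not been optimized.

Theorem 1 gives linear convergence for all interval-censored data, since $\delta\ge1/n$. It does not give nearly linear time when a subject's visits can be arbitrarily close, as in the second simulation study of Wang and Taylor (2013). Proposition 2 shows that Algorithm 1 needs some restriction on short intervals. Whether smoothly distributed random visit times suffice without separation remains open, as does the multivariate case, where the path decomposition behind Lemma 1 is unavailable.
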